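# Polynomial-time sampling of the half-filled bipartite Hubbard model by hybrid Monte Carlo with radial updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fermion determinant of the half-filled Hubbard model on a bipartite graph vanishes on hypersurfaces that exact molecular dynamics cannot cross. Simulations indicate that radial updates repair this failure of hybrid Monte Carlo (HMC). We prove that they do so at polynomial cost. We consider an on-site interaction $U>0$ in the exponential discretisation, with $N_t\ge\beta U$ time slices and $d$ field variables, and HMC with exact determinants and a random trajectory length. From an $M$-warm start, HMC with the log-normal radial update reaches accuracy $\varepsilon$ in a number of steps polynomial in $d$, $N_t/(\beta U)$, $M$ and $1/\varepsilon$. Raising $U$ gradually supplies the warm start at polynomial cost. The bound is uniform in the hopping matrix and in the number of integrator steps, and it includes exact integration. The key is a rigidity theorem showing that the barriers cannot be close to cones. Adding a second radial update, which shifts the staggered mode, gives a spectral gap of at least $c\,d^{-19/2}$ with an absolute constant $c$, and hence exponential convergence from a Gaussian start.

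## 1 Introduction

A radial update multiplies a whole configuration by one random factor. Kennedy and Yu [1] introduced it to control the tails of HMC [2] on non-compact spaces, and Ostmeyer [3] developed it into a general method with a log-normal proposal. Its first physical application served another purpose. In the half-filled bipartite Hubbard model, the zeros of the fermion determinant form infinite potential barriers that obstruct the ergodicity of HMC [4, 5]. Temmen et al. [6] found numerically that radial updates overcome them.

The theory in Refs. [1, 3] does not explain this success. It assumes a Doeblin condition on compact sets, which the barriers destroy, and it does not bound the convergence time in terms of the volume. Two things could go wrong. A barrier might be nearly a cone about the origin, so that radial updates slide along it. The distribution might also develop other bottlenecks at low temperature or strong coupling.

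We exclude both possibilities for the on-site interaction with $N_t\ge\beta U$. Theorem 1 and Corollary 3.3 show that HMC with a random trajectory length and the radial update of Ref. [3] samples the model in polynomial time, from a warm start or with a gradually increasing coupling. The main new ingredient is Theorem 3: a barrier can agree with a cone to sixth order at a regular point only if the fermion matrix at zero field is nearly singular. Theorem 2 shows that one further radial update yields exponential convergence at an explicit polynomial rate.

Polynomial-time algorithms for related problems have appeared recently. They cover common bases of two matroids [7, 8], mixed discriminants [8] and Hubbard models with Kramers symmetry [9]. These use specially constructed discrete chains, and we do not claim the classical tractability of the Hubbard model as new. Our subject is the continuous-field algorithm used in simulations. To our knowledge, no polynomial bound was known for it. One ingredient, Lemma 3.4, adapts the transport argument developed for common bases [7]; see also Ref. [8].

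Section 2 describes the algorithms and the model. Section 3 states the results and analyses the barriers, and Section 4 concludes. The remaining proofs are in the two appendices.

## 2 The algorithm

### 2.1 Basic idea

Let $d\ge2$, let $S$ be a unitary $d\times d$ matrix, and let $0<s\le1$. For $x\in\mathbb R^d$ put $X=\operatorname{diag}(x)$ and $W(x)=Se^{isX}$. The target distribution is

$$\pi(dx)\propto e^{-V(x)}dx=|\det(1-W(x))|^2\,e^{-|x|^2/2}\,dx. \tag{1}$$

The determinant is a phase times a real function that changes sign. Exact molecular dynamics preserves this sign, so it is not ergodic. A radial update only compares the two endpoints of a move and can therefore jump across a zero.

**Algorithm 1.** Fix $N_{\rm md}\in\{1,2,\dots,\infty\}$. With probability $1/2$ do nothing. Otherwise choose one of the following moves uniformly.

- **HMC.** Draw $\tau$ uniformly from $(0,1]$ and $p\sim\mathcal N(0,1_d)$. Evolve with $\mathcal H=V(x)+|p|^2/2$ for time $\tau$, using $N_{\rm md}$ leapfrog steps, or the exact flow if $N_{\rm md}=\infty$. Accept with probability $\min(1,e^{-\Delta\mathcal H})$. An undefined trajectory is rejected.
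- **Radial update.** Draw $\gamma\sim\mathcal N(0,1/d)$ and propose $e^\gamma x$. Accept with probability $\min(1,e^{-\Delta V+d\gamma})$.

The variance $1/d$ is the default of Ref. [3] for quadratic potentials.

**Algorithm 2.** Proceed as in Algorithm 1, with a third move to choose from.

- **Staggered radial update.** Draw $\gamma\sim\mathcal N(0,1)$ and propose $x+\gamma\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Accept with probability $\min(1,e^{-\Delta V})$.

The third move is a radial update of the variables $e^{x_j}$. It rotates all eigenvalues of $W$ by the same angle, so it meets every barrier transversally.

### 2.2 Application to the Hubbard model

Take a bipartite graph with $N_x$ sites and sublattice signs $\epsilon_r=\pm1$. Let $\kappa$ be any Hermitian hopping matrix that connects only opposite sublattices. At half filling and inverse temperature $\beta$, the exponential discretisation in the particle-hole basis [5, 6] has the weight

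$$\Big|\det\Big(1+\prod_{t=1}^{N_t}e^{\beta\kappa/N_t}e^{i\operatorname{diag}(\phi_{\cdot t})}\Big)\Big|^2e^{-|\phi|^2/2s^2},\qquad s^2=\frac{\beta U}{N_t}. \tag{2}$$

We assume $U>0$ and $N_t\ge\beta U$, and set $d=N_xN_t$.

**Lemma 2.1.** In the variables $x_{rt}=\epsilon_r\phi_{rt}/s$, the weight (2) has the form (1). The matrix $S$ does not depend on $U$, and the smallest singular value of $1-S$ is at least $1/(2N_t)$.

## 3 Formal derivation

Section 3.1 contains the statements and three auxiliary lemmas. Section 3.2 shows that rays typically meet the barriers transversally, and Section 3.3 deduces the mixing bound. Lemmas stated without proof are proved in Appendix A.

### 3.1 Radial updates and polynomial convergence

The letters $c,C$ denote positive absolute constants that may change between occurrences. Put

$$G=(1-W)^{-1},\qquad \rho(x)=\sigma_{\min}(1-W(x))/s,\qquad g=\sigma_{\min}(1-S).$$

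The function $\rho$ is 1-Lipschitz and vanishes exactly on the barriers. We write $\operatorname{Var}_jf$ for the variance under $\pi$ given all coordinates except $x_j$. If $\mathcal P$ is the kernel of the full algorithm, its Dirichlet form is

$$\mathcal E(f)=\tfrac12\iint(f(x)-f(x'))^2\,\pi(dx)\mathcal P(x,dx').$$

The *overlap* of two probability measures is the mass of their minimum. A distribution is *$M$-warm* if its density with respect to $\pi$ is at most $M$. Accuracy is measured in total variation.

**Definition 3.1 (Polynomial Doeblin condition).** A $\pi$-reversible kernel $\mathcal Q$ satisfies the PDC with exponent $k_0$ if the following holds for all $Y\ge2d$. Whenever $|x|\le Y$, $\rho(x)\ge1/Y$ and $|x-x'|\le Y^{-k_0}$, the measures $\mathcal Q(x,\cdot)$ and $\mathcal Q(x',\cdot)$ have overlap at least $Y^{-k_0}$.

**Lemma 3.2.** Let $0<r\le1$ and $\rho(x)\ge r$, and put $\tau_0=c\min\big(r/\sqrt d,\ \sqrt d/(1+|x|)\big)$. If $|x-x'|\le\tau_0/20$, the HMC moves from $x$ and $x'$ have overlap at least $\tau_0/12$, for every $N_{\rm md}$. In particular, HMC satisfies the PDC with an absolute exponent.

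**Theorem 1 (Polynomial mixing).** Suppose $g>0$, and let $0<\varepsilon<1/2$. From any $M$-warm start, Algorithm 1 is within $\varepsilon$ of the target (1) after

$$\Big(\frac{dM}{s\,g\,\varepsilon}\Big)^{C}$$

steps. The same holds if HMC is replaced by any kernel satisfying the PDC, with $C$ depending on $k_0$.

*Remark.* Some condition at the origin is necessary. For $S=1$ the hyperplanes $x_j=0$ are barriers, and neither exact HMC nor the radial update crosses them.

**Corollary 3.3 (Hubbard model).** For the model (2) with $N_t\ge\beta U>0$, start from a truncated Gaussian and run Algorithm 1 along an explicit increasing sequence of couplings ending at $U$. This produces a sample of accuracy $\varepsilon$ in $(d/(s\varepsilon))^C$ steps in total.

**Theorem 2 (Exponential convergence).** For every target (1) and every $N_{\rm md}$, Algorithm 2 satisfies

$$\operatorname{Var}_\pi f\le Cd^{19/2}\mathcal E(f).$$

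From the standard Gaussian distribution, it reaches accuracy $\varepsilon$ after $Cd^{19/2}(d+\log(1/\varepsilon))$ steps.

Theorem 2 is proved in Appendix B. Both theorems use the following lemmas.

**Lemma 3.4 (Single-site estimates).** The conditional density of $x_j$ given the other coordinates is at most $2(1+x_j^2)$ times the standard normal density. For bounded $f$,

$$\operatorname{Var}_\pi f\le Cd^2\sum_j\mathbb E_\pi\operatorname{Var}_jf. \tag{3}$$

**Lemma 3.5 (Diagonal lines).** Write $x=y+t\mathbf1$ with $y\perp\mathbf1$, and let $\nu_y$ be the conditional law of $t$. For all $y,y'$:

1. $\mathbb E_{\nu_y}s^2\|G\|_{\rm HS}^2\le13d^2$, and hence $\nu_y(\rho<r)\le13d^2r^2$.
2. $\mathbb E_{\nu_y}t^2\le36$, and the density of $\nu_y$ is at most $6d$.
3. $\|\nu_y-\nu_{y'}\|_{\rm TV}\le4d|y-y'|$.

**Lemma 3.6 (Smoothing).**

1. If $\mu,\mu'$ have overlap at least $\alpha$, then for all functions $f$ and numbers $m,m'$,
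$$|m-m'|\le\alpha^{-1/2}\big(\|f-m\|_{L^2(\mu)}+\|f-m'\|_{L^2(\mu')}\big).$$
2. Let $f,a$ be bounded measurable functions on an open convex set, with $|f(x)-f(x')|\le a(x)+a(x')$ whenever $|x-x'|\le\delta$. Then there is a Lipschitz function $u$ with $|u-f|\le a$ and $|\nabla u|\le4a/\delta$ almost everywhere.

### 3.2 Geometry of the barriers

Fix a site $j$ and write $x=(y,x_j)$. The matrix $W_0=W(1-e_je_j^*)$ depends only on $y$. Where $1-W_0$ is invertible, define

$$K=(1-W_0)^{-1},\qquad N=K-1,\qquad u=KSe_j,\qquad q_l=|u_l|^2.$$

**Lemma 3.7 (Local form of a barrier).** If $G$ exists, so does $K$, and $\|K\|\le9\|G\|^2$. Wherever $K$ exists,

$$N+N^*+1=uu^*,\qquad Ne_j=0. \tag{4}$$

Thus $u_j=e^{-isz}$ for a real function $z(y)$, defined modulo $2\pi/s$. Moreover,

$$\det(1-W)=\det(1-W_0)\big(1-e^{is(x_j-z)}\big),\qquad \|G\|\le\|K\|+\frac{\|K\|^2}{|1-e^{is(x_j-z)}|}, \tag{5}$$

and $Wu=u$ at $x_j=z$. For $l\ne j$,

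$$\partial_lN=isNe_le_l^*K,\qquad \partial_lz=-q_l. \tag{6}$$

For $k\ne j$, write $q=q_k$ and let primes denote $\partial_k$. Then

$$q'=-2sq\operatorname{Im}N_{kk},\qquad 2qq''-3q'^2=s^2q^2(1-q^2). \tag{7}$$

*Proof.* Suppose $|v|=1$ and $|(1-W_0)v|=\eta\le1$. Then $1-|v_j|^2=|W_0v|^2\ge(1-\eta)^2$, so $|(1-W)v|\le\eta+\sqrt{2\eta}\le3\sqrt\eta$. Since $\|G\|\ge1/2$, the first claim follows.

We have $K+K^*-1=K(1-W_0W_0^*)K^*=uu^*$ and $N=KW_0$, which give (4). The factorisation

$$1-W=(1-W_0)(1-e^{isx_j}ue_j^*)$$

gives (5) and the null vector.

Differentiating the inverse gives the formula for $\partial_lN$, and so $\partial_lu=is\,u_lNe_l$. By (4), $N_{jl}=u_j\bar u_l$. Hence $\partial_lu_j=is\,q_lu_j$, which completes (6).

Finally, (4) lets us write $N_{kk}=(q-1)/2+ib$ with $b$ real. The real and imaginary parts of $N_{kk}'=isN_{kk}(1+N_{kk})$ read

$$q'=-2sqb,\qquad b'=s\big((q^2-1)/4-b^2\big).$$

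Differentiating the first equation gives (7). ∎

The barriers are thus the graphs $x_j=z(y)$. Dilating a point of such a graph by $e^\gamma$ changes $x_j-z(y)$ by $\gamma T$ to first order, where

$$T=z-y\cdot\nabla z=z+\sum_{l\ne j}y_lq_l.$$

On a conical barrier, $T$ vanishes identically.

Fix a parameter $B\ge\max(10d,1/s,1/g)$ and put $L=3\sqrt{\log B}$. **For the rest of Section 3, $O(\cdot)$ conceals a factor $B^C$.** Call $y$ *regular* if $\|y\|_\infty\le L$ and $\|K(y)\|\le B^7$. Lemma 3.4, Lemma 3.5 with $r=B^{-2}$, and Lemma 3.7 give

$$\pi(y\text{ is not regular})\le C/B. \tag{8}$$

Within distance $B^{-8}$ of a regular point, $\|K\|\le2B^7$. By (6), all partial derivatives of $K,u,z,T$ of orders $1$ to $9$ are $O(1)$ there.

**Theorem 3 (Barriers are not conical).** There is an absolute constant $C_1$ such that, at every regular $y$ and for every branch of $z$,

$$\max_{|\alpha|\le6}|\partial^\alpha T(y)|\ge B^{-C_1}.$$

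*Proof.* Let $\eta$ be the maximum. We may assume that $\eta$ is below a sufficiently high fixed power of $1/B$. We shall show that $g=O(\eta^{1/4})$, which suffices because $g\ge1/B$.

*Step 1: every $q_k$ is close to 0 or 1.* Let $D=y\cdot\nabla$. Fix $k\neq j$ and use the notation of (7). Differentiating the definition of $T$ gives

$$Dq=T',\qquad Dq'=T''-q',\qquad Dq''=T'''-2q''.$$

On a cone, the two sides of the second equation in (7) would therefore have different degrees of homogeneity. Applying $D$ to that equation and using it once more yields the identity

$$s^2q^2(1-q^2)=qT'''-3q'T''+(q''-s^2q+2s^2q^3)T'.$$

Hence $q^2(1-q^2)$ and all its partial derivatives up to order three are $O(\eta)$ at $y$.

Let $A=\{k:q_k\ge1/2\}$, which contains $j$. For $l\notin A$ we get $u_l=O(\eta^{1/4})$. For $k\in A\setminus\{j\}$, division by $q^2(1+q)$ shows that $1-q_k$ and its derivatives up to order three are $O(\eta)$.

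*Step 2: $N$ is almost triangular on $A$.* For $k\in A\setminus\{j\}$, equations (4) and (7) give

$$N_{kk}=\frac{q_k-1}2-\frac{i\,\partial_kq_k}{2sq_k}.$$

So $N_{kk}$ and its first and second derivatives are $O(\eta)$. By (6), for distinct $k,l,m$ with $k\in A$,

$$N_{kl}N_{lk}=O(\eta),\qquad N_{kl}N_{lm}N_{mk}+N_{km}N_{ml}N_{lk}=O(\eta). \tag{9}$$

If one of the indices is $j$, these products vanish because $Ne_j=0$.

By (4), $N_{lk}+\overline{N_{kl}}=u_l\bar u_k$. By (9), one of the two summands is $O(\eta^{1/2})$. For $k\in A$ and $l\notin A$, this gives $N_{lk}=O(\eta^{1/4})$. For distinct $k,l\in A$, exactly one of the two orderings satisfies

$$N_{lk}=u_l\bar u_k+O(\eta^{1/2}),\qquad N_{kl}=O(\eta^{1/2}),$$

and we then write $k\prec l$.

A directed triangle would make one triple product in (9) close to 1 in modulus and the other close to 0, which is impossible. So $\prec$ is a total order $k_1\prec\dots\prec k_n$ on $A$. Its last element is $j$, since $Ne_j=0$.

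*Step 3: $S$ almost contains a cycle.* Put $v_a=u_{k_a}e_{k_a}$. Step 2 gives

$$Kv_a=\sum_{b\ge a}v_b+O(\eta^{1/4}).$$

Thus $K(v_a-v_{a+1})=v_a+O(\eta^{1/4})$ for $a<n$. Multiply by $1-W_0$, and evaluate $W$ at $x=(y,z)$. We obtain

$$Wv_a=v_{a+1}+O(\eta^{1/4}).$$

This also holds for $a=n$, with $v_{n+1}=v_1$, because $Wu=u$ and $u=\sum_av_a+O(\eta^{1/4})$. Consequently

$$Sv_a=e^{-isx_{k_a}}v_{a+1}+O(\eta^{1/4}).$$

The total phase around the cycle is small, since $\sum_{k\in A}x_k=T+O(\eta^{1/2})=O(\eta^{1/2})$. The vector

$$w=\sum_a\exp\Big(-is\sum_{b<a}x_{k_b}\Big)v_a$$

therefore satisfies $|w|\ge1$ and $(1-S)w=O(\eta^{1/4})$. ∎

The next step is a sublevel-set argument of van der Corput type; compare Ref. [10].

**Lemma 3.8 (Typical transversality).** There is $\theta=B^{-C_2}$ such that, with $\pi$-probability at least $1-C/B$, the point $y$ is regular and $|T(y)|\ge\theta$ for every branch with $|z(y)|\le L+2$.

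*Proof.* Put $\theta_6=B^{-C_1}$, $\theta_i=B^{-C'}\theta_{i+1}^2$ and $\theta=\theta_0$. Suppose $y$ is regular and $|T(y)|<\theta$. By Theorem 3 there is a smallest order $i+1\le6$ at which some derivative of $T$ reaches $\theta_{i+1}$ in modulus. So for some $k$ and some $\alpha$ with $|\alpha|=i$,

$$|\partial^\alpha T|<\theta_i,\qquad|\partial_k\partial^\alpha T|\ge\theta_{i+1}. \tag{10}$$

Fix $\alpha$, $k$ and all coordinates except $y_k$. Divide $[-L,L]$ into intervals of length about $B^{-C}\theta_{i+1}$. If an interval contains a regular point satisfying (10), then $|\partial_k\partial^\alpha T|\ge\theta_{i+1}/2$ throughout it. This derivative is the same for all branches. For each of the $O(1)$ relevant branches, (10) then holds on a length of at most $4\theta_i/\theta_{i+1}$.

The total length is $O(\theta_i/\theta_{i+1}^2)=O(B^{-C'})$, with a concealed factor independent of $C'$. The conditional density of $y_k$ is bounded by Lemma 3.4, and there are $O(1)$ pairs $(\alpha,k)$. Choose $C'$ large and use (8). ∎

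### 3.3 Crossing the barriers

In this subsection constants may depend on the PDC exponent.

**Proposition 3.9.** For Algorithm 1, every site $j$ and every $f$ with $|f|\le1$,

$$\mathbb E_\pi\operatorname{Var}_jf\le B^C\mathcal E(f)+C/B.$$

*Proof.* Put $\Gamma(x)=\int(f(x')-f(x))^2\mathcal P(x,dx')$, so that $\int\Gamma\,d\pi=2\mathcal E(f)$. Let $R=B^{-C_3}$, with $C_3$ large compared with all exponents above. Call $y_0\in\mathbb R^{d-1}$ *good* if it lies within $R$ of a point with the property in Lemma 3.8. Fix a good $y_0$.

*Step 1: cutting a tube into convex pieces.* The branches of $z$ are at least $2\pi$ apart. We can therefore choose an interval $I$ between $[-L,L]$ and $[-L-1,L+1]$ whose endpoints are at least $1/2$ from all values of $z(y_0)$. Let $z_1<\dots<z_n$ be the values in $I$, so $n\le L+1$. The corresponding values of $T$ satisfy $|T_i|\ge\theta/2$.

On the tube $\mathcal T=\{|y-y_0|<R\}\times I$, define

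$$h_i(x)=x_j-z_i-\nabla z(y_0)\cdot(y-y_0).$$

This differs from the height above the $i$-th barrier by $O(R^2)$. Removing the slabs $|h_i|\le R^{3/2}$ leaves convex pieces $D_0,\dots,D_n$.

By (5), $\rho\ge R^2$ on these pieces. Also, the density of $\pi$ varies over their union by a factor of at most $R^{-C}$. Indeed, $\log|\det(1-W_0)|$ and $|y|^2$ have gradients $O(1)$, and $e^{-x_j^2/2}\ge B^{-C}$ on $I$.

*Step 2: within a piece.* Apply the PDC with $Y=R^{-2}$. Lemma 3.6(1) gives the hypothesis of Lemma 3.6(2) on $D_i$, with $\delta=R^{2k_0}$ and $a^2=4R^{-2k_0}\Gamma$. On a bounded convex set, the Poincaré constant of Lebesgue measure is at most the squared diameter [11]. If $m_i$ is the Lebesgue mean of $f$ on $D_i$, it follows that

$$\int_{D_i}(f-m_i)^2dx\le R^{-C}\int_{D_i}\Gamma\,dx. \tag{11}$$

*Step 3: between pieces.* We have the exact identity

$$h_i(e^\gamma x)=e^\gamma h_i(x)+(e^\gamma-1)T_i.$$

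Consider

$$E=\big\{|y-y_0|<(1-1/d)R,\ -2R^{3/2}<h_i<-R^{3/2}\big\}\subset D_{i-1},$$

whose volume is at least $R^2\operatorname{vol}\mathcal T$. Let $\gamma$ have the sign of $T_i$, with $R^{5/4}\le|\gamma|\le2R^{5/4}$. For $x\in E$, the dilation moves $y$ by less than $R/d$, and $R^{3/2}<h_i(e^\gamma x)<1/4$. Hence $e^\gamma x\in D_i$.

Such a $\gamma$ is proposed with probability at least $R^C$. The Jacobian $e^{d\gamma}$ lies in $[1/2,2]$, so by Step 1 the acceptance probability is at least $R^C$. Now write

$$m_{i-1}-m_i=\big(m_{i-1}-f(x)\big)+\big(f(x)-f(e^\gamma x)\big)+\big(f(e^\gamma x)-m_i\big).$$

Square, integrate over $E$, average over $\gamma$ and use (11). This gives

$$(m_{i-1}-m_i)^2\operatorname{vol}\mathcal T\le R^{-C}\int_{D_{i-1}\cup D_i}\Gamma\,dx.$$

Together with (11) and Step 1, we obtain

$$\int_{\bigcup_iD_i}(f-m_0)^2d\pi\le R^{-C}\int_{\mathcal T}\Gamma\,d\pi.$$

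*Step 4: averaging.* Let $\mathcal C=\{|y-y_0|<R\}\times\mathbb R$. By the density bound in Lemma 3.4, the part of $\mathcal C$ outside the pieces has mass at most $(C/B)\pi(\mathcal C)$. Therefore

$$\int_{\mathcal C}\operatorname{Var}_jf\,d\pi\le\int_{\mathcal C}(f-m_0)^2d\pi\le R^{-C}\int_{\mathcal C}\Gamma\,d\pi+\frac CB\pi(\mathcal C).$$

Integrate over $y_0$ and divide by the volume of a ball of radius $R$. Cylinders whose centre is not good contain only exceptional points of Lemma 3.8, so together they contribute at most $C/B$. ∎

*Proof of Theorem 1.* Take $B=Cd^3M^2/(sg\varepsilon^2)$. Proposition 3.9 and (3) give

$$\operatorname{Var}_\pi f\le B^C\mathcal E(f)+(\varepsilon/M)^2\qquad(|f|\le1).$$

This is a weak Poincaré inequality, and we use it in the standard way [12]. Let $Mf_m$ be the density after $m$ steps, so $0\le f_m\le1$. The chain is lazy and reversible, which implies $\operatorname{Var}f_{m+1}\le\operatorname{Var}f_m-\mathcal E(f_m)$. Hence

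$$\operatorname{Var}f_m\le(\varepsilon/M)^2+e^{-m/B^C}.$$

The total variation distance is at most $\frac M2\sqrt{\operatorname{Var}f_m}$. ∎

*Proof of Corollary 3.3.* Let $\pi_s$ be the law of $\phi$ in (2). The logarithmic derivative of its normalising constant with respect to $\log s$ is $\mathbb E|x|^2$, which is at most $Cd$ by Lemma 3.4. The unnormalised weight increases with $s$. So $\pi_s$ is $C$-warm for $\pi_{s'}$ whenever $s\le s'\le\min(1,(1+1/d)s)$.

Begin at $s_0=\min(s,1/(8d^{5/2}))$. By Lemma 2.1, $s_0\le g/(4d^{3/2})$. At $s_0$, the ratio $|\det(1-W)/\det(1-S)|$ is at most $e^{|x|/(4\sqrt d)}$ everywhere and at least $1/2$ for $|x|\le2\sqrt d$. The standard Gaussian conditioned on this ball is therefore $C$-warm.

Increase $s_0$ to $s$ by factors of at most $1+1/d$, keeping $\phi$ unchanged between stages. This takes $J\le Cd\log d$ stages. Run each stage to accuracy $\varepsilon/J$ by Theorem 1. Markov kernels contract total variation, so the final error is at most $\varepsilon$. ∎

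## 4 Conclusion

For the half-filled bipartite Hubbard model with on-site interaction and $N_t\ge\beta U$, radial updates remove the ergodicity problem of HMC at polynomial cost, given a warm start or a gradually raised coupling. The mechanism is the periodicity of the determinant in the fields. It forces an almost conical barrier to come from an almost closed fermion cycle with trivial phase, and the antiperiodic boundary condition excludes such a cycle. The staggered update removes the need for a warm start and gives exponential convergence.

The exponent in Theorem 1 is large and has not been computed. Both theorems use only the short HMC trajectories, so their bounds should not be read as predictions of observed autocorrelation times. Sharp exponents, long-range interactions and pseudofermion implementations are not treated here.

## References

1. A. D. Kennedy and X. Yu, *On the geometric convergence of HMC on Riemannian manifolds*, Lattice 2024.
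2. S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, Phys. Lett. B 195 (1987) 216.
3. J. Ostmeyer, *Exponential speed up in Monte Carlo sampling through Radial Updates*, arXiv:2411.18218.
4. S. Beyl, F. Goth and F. F. Assaad, Phys. Rev. B 97 (2018) 085144.
5. J.-L. Wynen et al., *Avoiding ergodicity problems in lattice discretizations of the Hubbard model*, arXiv:1812.09268.
6. F. Temmen et al., *Fully ergodic simulations using radial updates*, arXiv:2504.01575.
7. OpenAI, *Approximate counting of common bases of two matroids*, preprint (2026), github.com/openai/math.
8. X. Chen and K. Liu, *An FPRAS for counting common bases of two matroids*, arXiv:2610.06724.
9. C. Rayudu, J. Takahashi, O. Parekh and A. Zhao, *Efficient classical simulation of Fermi-Hubbard models with Kramers symmetry*, arXiv:2611.10039.
10. A. Carbery, M. Christ and J. Wright, J. Amer. Math. Soc. 12 (1999) 981.
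11. L. E. Payne and H. F. Weinberger, Arch. Rational Mech. Anal. 5 (1960) 286; M. Bebendorf, Z. Anal. Anwend. 22 (2003) 751.
12. M. Röckner and F.-Y. Wang, J. Funct. Anal. 185 (2001) 564.
13. Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu, J. Mach. Learn. Res. 21 (2020), no. 92.
14. D. G. Wagner, *Multivariate stable polynomials: theory and applications*, Bull. Amer. Math. Soc. 48 (2011) 53.
15. P. Brändén, *Polynomials with the half-plane property and matroid theory*, Adv. Math. 216 (2007) 302.

## A Collection of proofs

### A.1 Proof of Lemma 2.1

Let $\Lambda$ be the antiperiodic shift of the time slices, so $\Lambda^{N_t}=-1$. Put $A=\Lambda\otimes e^{\beta\kappa/N_t}$ and $\Sigma=1\otimes\operatorname{diag}(\epsilon)$. The determinant in (2) is $\det(1-Ae^{is\Sigma X})$.

The matrix $A$ is normal, and the arguments of its eigenvalues are odd multiples of $\pi/N_t$. Hence $\|(1-A)^{-1}\|\le N_t$. Bipartiteness gives $A^*\Sigma A=\Sigma$. It follows that $H=-i(1-A)^{-1}(1+A)\Sigma$ is Hermitian, with $\|H\|\le3N_t$.

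With the unitary matrix $S=-(1+iH)^{-1}(1-iH)$,

$$\begin{aligned}(1-Ae^{is\Sigma X})e^{-is\Sigma X/2}&=(1-A)\big(\cos\tfrac{sX}2+H\sin\tfrac{sX}2\big)\\&=\tfrac12(1-A)(1+iH)(1-Se^{isX})e^{-isX/2}.\end{aligned}$$

This gives (1). Finally $1-S=2(1+iH)^{-1}$, so $g\ge2(1+9N_t^2)^{-1/2}\ge1/(2N_t)$. ∎

### A.2 Elementary properties of the determinant

The matrix $(1-W)e^{-isX/2}$ has columns

$$c_j(x_j)=e^{-isx_j/2}e_j-e^{isx_j/2}Se_j.$$

Up to a constant phase, its determinant is a real analytic function $F$, with $F=\pm\prod_k2\sin(\vartheta_k/2)$ in terms of the eigenvalues $e^{i\vartheta_k}$ of $W$. Unitarity gives $G+G^*=1$. Differentiation gives $\partial_j\log|F|=-is(G_{jj}-\frac12)$ and $\partial_vG=isGW\operatorname{diag}(v)G$. Hence

$$|\nabla\log|F||\le s\|G\|_{\rm HS}\le\sqrt d/\rho,\qquad\|\nabla^2\log|F|\|\le\rho^{-2}. \tag{12}$$

Factoring out $1-W(x)$ from $1-W(x')$ gives

$$|F(x')|\le|F(x)|\,\big(1+|x-x'|/\rho(x)\big)^d. \tag{13}$$

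Let $\mathbb E_0$ denote standard Gaussian expectation. Define

$$\xi(t)=\Big(\frac{\cos(st/2)}{\alpha_1},\frac{\sin(st/2)}{\alpha_2}\Big),\qquad\alpha_{1,2}^2=\frac{1\pm e^{-s^2/2}}2.$$

Then $\mathbb E_0\xi\xi^T=1$ and $1\le|\xi(t)|^2\le2(1+t^2)$. Moreover,

$$c_j=\xi_1a_j+\xi_2b_j,\qquad a_j=\alpha_1(e_j-Se_j),\qquad b_j=-i\alpha_2(e_j+Se_j).$$

The direction of $\xi$ turns with speed at least $|\xi|^{-2}$, and $\xi$ passes each line through the origin once per period $2\pi/s\ge2\pi$. Summing over these periods gives the following property.

**(D)** Under the Gaussian measure weighted by $|\xi|^2$, which has mass 2, the direction of $\xi$ has density at most $C$.

### A.3 Proof of Lemma 3.2

We use the familiar comparison of a short trajectory with a Gaussian step; see for instance Ref. [13]. On the ball of radius $r/2$ about $x$, (12) gives

$$\|\nabla^2V\|\le\Lambda:=9/r^2,\qquad|\nabla V|\le b:=1+|x|+4\sqrt d/r.$$

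For $\tau\in[\tau_0/2,\tau_0]$ we have $\tau b\le5c\sqrt d$ and $d\tau^2\Lambda\le9c^2$, where $c$ is the small constant in $\tau_0$.

Start from $x_0\in\{x,x'\}$ with $|p|\le5\sqrt d$. Both the exact flow and the leapfrog positions satisfy

$$x_t=x_0+tp-\int\nabla V(x_{t'})\,m_t(dt'),$$

where $m_t$ is a positive measure on $[0,t)$ of mass $t^2/2$. By continuity or induction, the momenta stay below $6\sqrt d$, the trajectory stays in the ball, and $\|\partial x_t/\partial p\|\le2\tau$.

Consequently $\Psi(p)=(x_\tau-x_0)/\tau+\tau\nabla V(x_0)/2$ satisfies

$$|\Psi(p)-p|\le27c^2/\sqrt d,\qquad\|D\Psi-1\|\le9c^2/d.$$

So $\Psi$ is injective on $|p|\le5\sqrt d$, and its image contains the ball of radius $4\sqrt d$. On that ball, $\Psi(p)$ has at least half the standard Gaussian density.

A leapfrog step of size $h$ moves by $\ell\le6h\sqrt d$ and changes the energy by at most $\Lambda\ell^2+h^2b\Lambda\ell/4$. The total error is at most $Cc^2$, so the acceptance probability is at least $1/2$.

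The transition from $x_0$ thus dominates one quarter of $\mathcal N(x_0-\tau^2\nabla V(x_0)/2,\tau^21_d)$, restricted to a set of mass at least $15/16$. The two means differ by at most $\tau/5$, so the overlap is at least $1/6$. The chosen range of $\tau$ has probability $\tau_0/2$. ∎

### A.4 Proof of Lemma 3.6

The first part is the triangle inequality in $L^2(\mu\wedge\mu')$. For the second, define

$$U_r(x)=\sup_{|x'-x|<r}(f-a)(x'),\qquad u=\frac2\delta\int_0^{\delta/2}U_r\,dr.$$

For $0<r\le\delta$ we have $f-a\le U_r\le f+a$, so $|u-f|\le a$. If $|x'-x|=\eta\le\delta/2$, then $U_r(x')\le U_{r+\eta}(x)$. Hence $u(x')-u(x)\le4\eta a(x)/\delta$, which gives both the Lipschitz property and the gradient bound. ∎

### A.5 Proof of Lemma 3.4

The conditional law of $x_j$ is the Gaussian weighted by $\langle v,\xi\rangle^2$ for a real unit vector $v$. This proves the density bound.

*Step 1: two sites.* By (D), any two such laws have overlap at least $c$. Fix all coordinates except $x_j,x_k$, and put $f_1=\mathbb E[f|x_j]$ and $f_2=\mathbb E[f|x_k]$. Apply Lemma 3.6(1) to $f_2$ and two values of $f_1$. It gives $\operatorname{Var}f_1\le C\,\mathbb E(f_1-f_2)^2$. The conditional variance in both coordinates therefore satisfies

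$$\mathbb E_\pi\operatorname{Var}_{jk}f\le C\,\mathbb E_\pi(\operatorname{Var}_jf+\operatorname{Var}_kf). \tag{14}$$

Write $F=\xi(x_j)^TJ\xi(x_k)$, where the real $2\times2$ matrix $J$ depends on the other coordinates. Let $D_{k|j}$ be the determinant obtained by replacing the columns $c_j,c_k$ by $a_k,b_k$. Up to a phase, $a_k\wedge b_k=2\alpha_1\alpha_2\,c_k\wedge e_k$. Cramer's rule gives $|D_{k|j}|=2\alpha_1\alpha_2|FG_{jk}|$, which is symmetric in $j,k$ because $G+G^*=1$. The three-term Plücker relation gives $|\det J|=|D_{k|j}D_{j|k}|$. Thus

$$\Delta_{jk}:=|D_{k|j}|^2=|D_{j|k}|^2=|\det J|\le\tfrac12\|J\|_{\rm HS}^2. \tag{15}$$

Here $\|J\|_{\rm HS}^2$ is the Gaussian average of $F^2$ over $x_j,x_k$.

*Step 2: an inequality from stability.* Call a real polynomial stable if it is zero or has no root with all variables in the open upper half-plane. We use three published facts [14, 15].

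- The polynomial $\det(\sum_iz_iA_i)$ is stable if the $A_i$ are positive semidefinite.
- Partial differentiation and setting a variable to a real value preserve stability.
- If $A+B\zeta+C\zeta'+D\zeta\zeta'$ is stable, then $AD\le BC$.

Take $d+2$ independent random columns with finite second moments. Declare some deterministic ones among them *open*. Let $\omega_{il}$ be the expected squared modulus of the determinant with the open columns $i,l$ omitted. Then

$$\sum_{i<l}\omega_{il}\zeta_i\zeta_l\quad\text{is stable.} \tag{16}$$

To see this, apply the first fact to the second-moment matrices of the columns. Differentiate once in each non-open variable and set it to zero. Then substitute $z_i=-1/\zeta_i$, which preserves the upper half-plane, and multiply by $\prod_i\zeta_i$. By the Cauchy–Binet formula, the result is (16) up to sign.

*Step 3: balanced coefficients.* This step adapts the transport argument of Ref. [7]. Pin any set of coordinates, and label the free ones $1,\dots,n$. The pinned columns occur in every determinant below, and all expectations are conditional on them.

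Write $y=(y_2,\dots,y_n)$, and let $E_l$ be the Gaussian expectation over $y_{l+1},\dots,y_n$. Put $Z(t)=E_1F(t,y)^2$ and $Z=\mathbb E_0Z(t)$. Fix $t,t'$ and consider the columns

$$v_0=c_1(t),\qquad v_1=c_1(t'),\qquad v_j=c_j(y_j)\quad(j\ge2).$$

Let $w_i$ be the squared modulus of the determinant with $v_i$ omitted. With $\omega=\det(\xi(t),\xi(t'))$,

$$w_0=F(t',y)^2,\qquad w_1=F(t,y)^2,\qquad w_j=\omega^2\Delta_{1j}.$$

Define $w^j_{ii'}$ in the same way, omitting $v_i,v_{i'}$ and replacing $v_j$ by the pair $a_j,b_j$. By (15), $w^j_{01}=\Delta_{1j}$.

Starting from $h_0=Z(t)$ and $h_1=-Z(t')$, we construct functions $h_l(y_2,\dots,y_l)$ such that

$$\sum_{i\le l}h_iE_lw_i=0,\qquad E_{l-1}h_l=0\quad(l\ge2). \tag{17}$$

The first identity also holds for $l=1$.

Suppose the construction has reached level $l$, and let $j>l$. Let $\varphi^j_l(\xi)$ be the sum in (17) with $v_j$ replaced by $\xi_1a_j+\xi_2b_j$. This quadratic form on $\mathbb R^2$ has trace zero by (17). Denote its eigenvalues by $\pm\lambda^j_l$, with $\lambda_l^j\ge0$, and put

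$$\Psi^j_l=-\sum_{i<i'\le l}h_ih_{i'}E_lw^j_{ii'}.$$

Apply (16), taking as open columns $v_0,\dots,v_l$ and the two columns at site $j$ given by orthonormal eigenvectors of $\varphi^j_l$. Setting $\zeta_i=h_i$ leaves the stable polynomial

$$-\Psi^j_l+\lambda^j_l(\zeta-\zeta')+\zeta\zeta'E_lw_j.$$

The third fact in Step 2 now gives

$$(\lambda^j_l)^2\le\Psi^j_l\,E_lw_j. \tag{18}$$

For $j=l+1$, define

$$h_j=-\frac{\varphi^j_{j-1}(\xi(y_j))}{E_{j-1}w_j},\qquad\Lambda_j=\frac{\lambda^j_{j-1}}{E_{j-1}w_j}.$$

If the denominator vanishes, so do the numerators by (18), and we set both quantities to zero. Since $w_j$ does not depend on $y_j$, (17) holds at level $j$. Also $|h_j|\le\Lambda_j|\xi(y_j)|^2$.

For $2\le l<j$ we have $E_{l-1}\Psi^j_l=\Psi^j_{l-1}$, because $w^j_{il}$ does not depend on $y_l$ and $E_{l-1}h_l=0$. If $w_j\not\equiv0$, then $E_lw_j>0$ almost everywhere by analyticity, so $\Psi^j_l\ge0$ by (18). Tonelli's theorem, (18) and (15) yield

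$$E_1[\Lambda_j^2w_j]\le E_1\Psi^j_{j-1}=\Psi^j_1=Z(t)Z(t')E_1\Delta_{1j}\le\tfrac12Z(t)Z(t')Z. \tag{19}$$

The final bound is trivial if $w_j\equiv0$.

*Step 4: the variance.* Let $\bar f(y)$ be the conditional $\pi$-mean of $f$ over $x_1$, and $f_j$ its conditional mean over $x_1,x_j$. Put $m(t)=\mathbb E_\pi[f|x_1=t]$. By (17), $\sum_ih_iw_i=0$ pointwise and $E_1[h_jw_jf_j]=0$ for $j\ge2$. These terms are integrable by (19). Hence

$$\begin{aligned}Z(t)Z(t')\big(m(t')-m(t)\big)={}&E_1\big[h_0w_0(f(t',y)-\bar f)+h_1w_1(f(t,y)-\bar f)\big]\\&+\sum_{j\ge2}E_1\big[h_jw_j(f_j-\bar f)\big].\end{aligned} \tag{20}$$

For the pair $(1,j)$, the Gaussian average of $F^2$ over $x_1$ is $|J\xi(y_j)|^2$. The integral of $|Jv|^{-2}$ over the unit circle is $2\pi/|\det J|$, so (D) gives

$$\mathbb E_0\frac{|\xi|^4}{|J\xi|^2}\le\frac C{\Delta_{1j}}.$$

Apply Cauchy–Schwarz first in $y_j$ and then in the other variables. With (19), we obtain

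$$\begin{aligned}\big|E_1[h_jw_j(f_j-\bar f)]\big|^2&\le C\omega^2\,E_1[\Lambda_j^2w_j]\;E_1\big[|J\xi|^2(f_j-\bar f)^2\big]\\&\le C\omega^2Z(t)Z(t')Z^2\,\mathbb E_\pi\operatorname{Var}_{1j}f.\end{aligned}$$

Square (20), divide by $2Z^2Z(t)Z(t')$, and average over Gaussian $t,t'$, using $\mathbb E_0\omega^2=2$. The left side becomes $\operatorname{Var}_\pi m$. By Cauchy–Schwarz, the first line of (20) contributes at most $C\,\mathbb E_\pi\operatorname{Var}_1f$. Thus

$$\operatorname{Var}_\pi m\le C\,\mathbb E_\pi\operatorname{Var}_1f+Cd\sum_{j\ge2}\mathbb E_\pi\operatorname{Var}_{1j}f.$$

Apply this to each term of the martingale decomposition

$$\operatorname{Var}_\pi f=\sum_k\mathbb E_\pi\operatorname{Var}\big(\mathbb E[f|x_1,\dots,x_k]\,\big|\,x_1,\dots,x_{k-1}\big).$$

Together with (14), this proves (3). ∎

### A.6 Proof of Lemma 3.5

Norms are taken in $L^2(\mathcal N(0,1/d))$, and $D=\partial_t$. Then $D^*=-D+d\,t$ and $[D,D^*]=d$. Along the line, $F$ is a combination of the functions $e^{\mu_mt}$, where $\mu_m=is(m-d/2)$ and $0\le m\le d$.

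For a nonzero combination $F_0$, put $F_{m+1}=(D-\mu_m)F_m$ and $r_m=\|F_{m+1}\|/\|F_m\|$, stopping when $r_m=0$. This happens for some $m\le d$. The commutator gives

$$\|F_{m+1}\|^2=\langle F_m,(D-\mu_m)^*F_{m+1}\rangle\le\|F_m\|\big(\|(D-\mu_m)F_{m+1}\|^2+d\|F_{m+1}\|^2\big)^{1/2}.$$

Thus $r_m^2\le(r_{m+1}+s)^2+d$. Backward induction yields $r_m\le\sqrt{d(d-m)}+s(d-m)$. Since $|\mu_0|=sd/2$, we get $\|F_0'\|\le\frac52d\|F_0\|$. This applies to both $F$ and $F'$.

All eigenphases move with speed $s$ along the line, so $s^2\|G\|_{\rm HS}^2=-(\log|F|)''$. Its mean under $\nu_y$ is

$$\frac{\|F'\|^2-\langle F,F''\rangle}{\|F\|^2}\le13d^2.$$

Next, $d\|tF\|=\|(D+D^*)F\|\le6d\|F\|$. The density of $\nu_y$ is at most half the integral of the modulus of its derivative, hence at most $\|F'\|/\|F\|+\frac d2\mathbb E|t|\le6d$.

Finally, by (12) and the first part, $y\mapsto F(y+t\mathbf1)/\|F\|$ is $\sqrt{13}\,d$-Lipschitz into $L^2$. This $L^2$ distance bounds the total variation distance. ∎

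## B Proof of exponential convergence

Here $\mathcal E$ refers to Algorithm 2, and $x=y+t\mathbf1$ as in Lemma 3.5. It suffices to treat bounded $f$.

For either radial move $x\mapsto x'$, let $\mathcal R$ be the Metropolis ratio, including the Jacobian. A change of variables gives, in stationarity and for every constant $m$,

$$\mathbb E\big[1_{\mathcal R\ge1000}(f(x')-m)^2\big]\le10^{-3}\,\mathbb E(f-m)^2. \tag{21}$$

For the staggered move this also holds on each line.

*Step 1: along the lines.* Put $\rho_k=|1-e^{i\vartheta_k}|/s$. Each $\rho_k$ is 1-Lipschitz in $t$ and is at least $2/\pi$ times the distance to its zeros, which are $2\pi/s$ apart.

Let $|t|\ge2$. With probability at least $0.13$, the proposal $t'$ lies between one and two units closer to zero. Conditional on this event, $\mathbb E\log(1+2/\rho_k(t'))\le C$ for each $k$. Since

$$\frac{|F(t)|}{|F(t')|}\le\prod_k\Big(1+\frac2{\rho_k(t')}\Big),$$

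Markov's inequality gives $F(t)^2\le e^{Cd}F(t')^2$ with conditional probability at least $1/2$. The Gaussian factor gains at least $e^{d(|t|-1/2)}$. So there is an absolute $t_0\ge20$ such that, for $|t|>t_0$, we have $\mathcal R\ge1000$ with probability at least $0.06$.

Let $\mathcal E_y$ be the Dirichlet form of this move on the line. By (21),

$$\int_{|t|>t_0}(f-m)^2d\nu_y\le C\mathcal E_y(f)+\tfrac1{30}\int(f-m)^2d\nu_y.$$

Choose $m$ as the mean of $f$ on $[-t_0,t_0]$, which has mass at least $0.9$. On this interval the proposal density is bounded below. The line density $p$ satisfies $p(t)p(t')\le6d\min(p(t),p(t'))$. The integral of $(f-m)^2$ over the interval is therefore at most $Cd\,\mathcal E_y(f)$. With $\bar f(y)=\int f\,d\nu_y$, we conclude that

$$\|f-\bar f\|^2_{L^2(\pi)}\le Cd\,\mathcal E(f). \tag{22}$$

*Step 2: a Poincaré inequality across the lines.* On a coordinate line, $\partial_j^2F=-s^2F/4$. Hence $\log(F^2+(\partial_jF)^2)$ is 1-Lipschitz in $x_j$, unless $F$ vanishes on the whole line. The weight $Q=(F^2+(\partial_jF)^2)e^{-x_j^2/2}$ thus satisfies $\int_r^\infty Q\le CQ(r)$ for $r\ge0$, and similarly on the negative half-line. Integration by parts and Cauchy–Schwarz give

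$$\int(v-v(0))^2Q\le C\int(\partial_jv)^2Q$$

for bounded Lipschitz $v$.

Suppose now that $v$ depends only on $y$. Then $\nabla v$ is constant on the diagonal lines. Equations (3) and (12) and Lemma 3.5(1) give

$$\operatorname{Var}_\pi v\le Cd^2\int|\nabla v|^2\big(1+|\nabla\log|F||^2\big)d\pi\le C_P\int|\nabla v|^2d\pi,\qquad C_P=Cd^4. \tag{23}$$

*Step 3: the tails.* Let $L=C_4d^2$, with $C_4$ large enough that $L^2\ge100C_P$. Suppose $|y|>L$.

With probability at least $0.13$, the radial update draws $\gamma\in[-2/\sqrt d,-1/\sqrt d]$. For each such $\gamma$, the set of $|t|\le20$ with $\rho(e^\gamma x)<r\le1/2$ has length at most $Cdr$. By Lemma 3.5(2), $\rho(e^\gamma x)\ge c/d^2$ with $\nu_y$-probability at least $0.8$. In that case (13) gives

$$\log\mathcal R\ge-2\sqrt d+\frac{|x|^2}{3\sqrt d}-2d\log(1+Cd^2|x|)\ge\log1000,$$

after increasing $C_4$ if necessary.

This event has probability at least $0.1$ on every such line. On it, split $\bar f-m$ into $(\bar f-f(x))+(f(x)-f(x'))+(f(x')-m)$. Equations (21) and (22) give, for every $m$,

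$$\int_{|y|>L}(\bar f-m)^2d\pi\le Cd\,\mathcal E(f)+0.03\,\|f-m\|^2. \tag{24}$$

*Step 4: the bulk.* Let $\mu_y$ be the law after one HMC move from $y+t\mathbf1$ with $t\sim\nu_y$. By Lemma 3.5, with probability at least $0.8$ we have $|t|\le20$ and $\rho\ge1/(12d)$.

Take $|y|,|y'|<3L$ with $|y-y'|\le\delta:=cd^{-3/2}$. Then $\|\nu_y-\nu_{y'}\|_{\rm TV}\le0.1$. By Lemma 3.2, $\mu_y$ and $\mu_{y'}$ have overlap at least $\alpha:=cd^{-3/2}$. Put

$$a(y)^2=\alpha^{-1}\int\big(f-\bar f(y)\big)^2d\mu_y.$$

By (22), $\int a^2d\pi\le Cd\,\alpha^{-1}\mathcal E(f)$. Lemma 3.6 supplies a function $u(y)$ on $|y|<3L$ with $|u-\bar f|\le a$ and $|\nabla u|\le4a/\delta$.

Let $\chi(y)\in[0,1]$ be a $1/L$-Lipschitz cutoff that equals 1 for $|y|\le L$ and 0 for $|y|\ge2L$. Choose $m$ such that $\int\chi(u-m)\,d\pi=0$. Applying (23) to $\chi(u-m)$ yields

$$\int_{|y|\le L}(\bar f-m)^2d\pi\le\frac{Cd^4}{\delta^2}\int a^2d\pi+0.08\,\|f-m\|^2.$$

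Add (22) and (24), and absorb the multiples of $\|f-m\|^2$. This gives

$$\operatorname{Var}_\pi f\le\|f-m\|^2\le\frac{Cd^5}{\alpha\delta^2}\mathcal E(f)\le Cd^{19/2}\mathcal E(f).$$

*Step 5: the Gaussian start.* Let $Z_k=\mathbb E_0[F^2|x_1,\dots,x_k]$. The ratio $Z_k/Z_{k-1}$ is a positive semidefinite quadratic form of trace one in $\xi(x_k)$. It is therefore at least $\frac12\langle v,\xi(x_k)\rangle^2$, for a unit vector $v$ depending on the earlier coordinates. By (D) and $|\xi|\ge1$, we have $\mathbb E_0|\langle v,\xi\rangle|^{-1/2}\le C$. Hence

$$\mathbb E_0(Z_0/F^2)^{1/4}\le C^d.$$

The function $Z_0/F^2$ is the density of the Gaussian with respect to $\pi$. Split the Gaussian according to whether this density exceeds $M$. After $n$ steps of the lazy chain, the distance from $\pi$ is at most

$$C^dM^{-1/4}+\sqrt M\,\exp(-cn\,d^{-19/2}).$$

Taking $M=(2C^d/\varepsilon)^4$ completes the proof of Theorem 2. ∎
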